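\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Uu}{\mathbb{U}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pip}{\Pi^{\perp}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title[The largest root of a complex Kac polynomial]{Precise and transition deviations for the largest root of a complex Kac polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

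\begin{document}

\begin{abstract}
Let $\rho_n$ be the largest modulus of a root of a polynomial of degree $n$ with i.i.d.\ standard complex Gaussian coefficients. We prove that
\[
\Pp(\rho_n\le y)\sim y^{n(n+1)}\prod_{k\ge1}\big(1+(n+1)y^{2k}/k\big)^{-1}
\]
for fixed $y\in(0,1)$, and more generally when $1-y\gg n^{-1/2}(\log n)^{3/2}$. This replaces a formula of Barhoumi-Andr\'eani, which we show to be incorrect. We also prove his conjecture on the transition regime: $-\frac1n\log\Pp(\rho_n\le e^{-x/n})$ converges, and it does so for every real $x$. The limit is positive and convex, and we find its asymptotic behaviour as $x\to\pm\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(G_k)_{k\ge0}$ be independent complex Gaussian variables of density $\pi^{-1}e^{-|z|^2}$, and set
\[
f_n(z):=\sum_{k=0}^nG_kz^k,\qquad \rho_n:=\max\{|z|:f_n(z)=0\},\qquad N:=n+1 .
\]
Most roots of the Kac polynomial $f_n$ are close to the unit circle, but the largest one is not. Its limiting law is known.

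\begin{theorem}[Peres--Vir\'ag \cite{PV}, Butez \cite{Bu}]\label{T:PV}
The set of moduli of the zeros of $f_\infty:=\sum_{k\ge0}G_kz^k$ in the unit disk has the law of $\{U_k^{1/2k}\}_{k\ge1}$, the $U_k$ being independent and uniform on $[0,1]$. For fixed $y>1$, one has $\Pp(\rho_n\le y)\to\prod_{k\ge1}(1-y^{-2k})$.
\end{theorem}

For $y\le1$, the event $\{\rho_n\le y\}$ is rare. The large deviation principle for the empirical measure of the roots \cite{ZZ,BZ} has speed $n^2$, and Barhoumi-Andr\'eani \cite[Theorem 3.2]{BA} states that $\log\Pp(\rho_n\le y)=n^2\log y+O(n\log n)$ for fixed $y<1$. The main theorem of \cite{BA} asserts the finer estimate
\begin{equation}\label{E:BA}
\Pp(\rho_n\le y)=y^{n(n+1)}\,n^{-n-1}\big(\mathcal F(y)+O_y(1/n)\big)
\end{equation}
for an explicit function $\mathcal F$. That paper ends with the conjecture that $\frac1n\log\Pp(\rho_n\le e^{-x/n})$ has a limit for $x>0$. We know of no later work on either point.

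Formula \eqref{E:BA} is not correct: it contradicts the elementary lower bound \eqref{E:Zlow} below. (In the last display of its proof, a sum $\sum y^{2k}|e_k|^2$ is replaced by $\sum y^{2k-2n}|e_k|^2$, and the remainder discarded there is in fact dominant.) Our first result gives the true asymptotics, with an error bound valid up to distance $1/N$ from the circle.

\begin{theorem}[Uniform precise left large deviations]\label{T:Main}
For all $n\ge1$ and all $y=e^{-\delta}$ with $\delta\ge1/N$,
\[
\Pp(\rho_n\le y)=y^{n(n+1)}\prod_{k\ge1}\Big(1+\frac{Ny^{2k}}{k}\Big)^{-1}\exp\bigg(O\Big(\frac{\log^3(eN\delta)}{N\delta^2}\Big)\bigg),
\]
where the implied constant is absolute.
\end{theorem}

For fixed $y$, the relative error is $O_y(n^{-1}\log^3n)$ and the product is $\exp(-(1+o(1))\log^2n/(4\delta))$. The relative error still tends to $0$ if $1-y\gg n^{-1/2}\log^{3/2}n$. Our second result proves the conjecture of \cite{BA} and extends it to both sides of the circle.

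\begin{theorem}[Transition deviations]\label{T:Trans}
For every $x\in\Rr$, the limit
\[
\psi(x):=-\lim_{n\to\infty}\frac1n\log\Pp(\rho_n\le e^{-x/n})
\]
exists. The function $\psi$ is convex and $\max(0,x)<\psi(x)<\infty$. Moreover,
\begin{align}
\psi(x)&=x+\int_0^\infty\log\Big(1+\frac{e^{-2xt}}{t}\Big)dt+O\Big(\frac{\log^3x}{x^2}\Big)&&(x\to+\infty),\label{E:psiplus}\\
\psi(x)&\sim\frac{\pi^2}{12|x|}&&(x\to-\infty).\label{E:psiminus}
\end{align}
\end{theorem}

The integral in \eqref{E:psiplus} is equivalent to $\log^2x/(4x)$. The case $x=0$ says that all the roots lie in the unit disk with probability $e^{-(\psi(0)+o(1))n}$, where $\psi(0)>0$. The analogous question for real coefficients is raised in \cite{CGM,Ga}; we do not treat it.

The paper is organised as follows. Section \ref{S:Cond} starts, as \cite{BA} does, from the link with truncated unitary matrices. It then bounds the conditioned polynomial using H\"ormander's $L^2$ estimate. The use of this estimate as a substitute for convexity on circled sets goes back to Berndtsson \cite{Be98} and Cordero-Erausquin \cite{CE}. Section \ref{S:Precise} proves Theorem \ref{T:Main} by means of loop equations, a method of random matrix theory (see \cite{Jo}), for which we construct vector fields tangent to the boundary of the set of zero-free polynomials. Section \ref{S:Trans} proves Theorem \ref{T:Trans} by gluing polynomials of lower degree. We close with some questions and an annex containing three elementary lemmas.

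\section*{Notations and properties}

We write $\Dd$ for the open unit disk, $\Uu$ for the unit circle, $\int$ for the mean over $\Uu$, and $\Pe_n$ for the polynomials of degree at most $n$. Taylor coefficients are denoted by $\varphi_k$ and Fourier coefficients by $\hat\varphi(k)$. We set $\scal{\varphi}{\varphi'}:=\int\varphi\overline{\varphi'}$ and $D:=z\,d/dz$. The projections on nonnegative and on positive frequencies are $[\,\cdot\,]_{\ge0}$ and $[\,\cdot\,]_{>0}$; their values are extended holomorphically to $\Dd$.

The norm of $L^p(\Uu)$ is $\|\cdot\|_{L^p}$. For a random function we set
\[
\|\varphi\|_{p,s}:=\Big(\Ee\int|\varphi(sz)|^p\Big)^{1/p},\qquad\|\varphi\|_p:=\|\varphi\|_{p,1}.
\]
The exponent $p$ is always an arbitrary number in $[2,\infty)$. Constants implied by $\lesssim$ may depend on $p$, but not on $n$ or $y$.

We use the following classical facts.
\begin{itemize}
\item (Hardy) If $\varphi$ is holomorphic, $\log\|\varphi\|_{p,s}$ is a nondecreasing convex function of $\log s$.
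\item (M.~Riesz) The projections on intervals of frequencies are uniformly bounded on $L^p$. If a positive sequence $(m_k)_{k\ge1}$ has a convex reciprocal, its superlevel sets are intervals. It therefore defines a Fourier multiplier of norm $\lesssim\sup m_k$.
\item (Bernstein) If $T\in\Pe_n$, then $\sup_{\Db}|T|\le2\max\{|T(w)|:w^{8N}=1\}$.
\end{itemize}

\section{The conditioned polynomial}\label{S:Cond}

\subsection{The density of the coefficients}
Let $\Se\subset\Cc^n$ be the bounded open set of polynomials
\[
P(z)=1+\sum_{k=1}^na_kz^k=\prod_{j=1}^n(1-z_jz)
\]
without zeros in $\Db$. Its volume is $\pi^n/n!$ (Lemma \ref{L:Vol}). For $P\in\Se$ we write
\[
g:=\log P=\sum_{k\ge1}g_kz^k,\qquad h:=\int|P(yz)|^2=1+\sum_{k=1}^ny^{2k}|a_k|^2 .
\]
Since $kg_k=-\sum_jz_j^k$ and $Dg=\sum_j\big(1-(1-z_jz)^{-1}\big)$, one has
\begin{equation}\label{E:ReDg}
|kg_k|\le n,\qquad \Re Dg\le n/2\ \text{ on }\Db .
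\end{equation}

By reversal of the coefficients, $\{\rho_n\le y\}$ has the same probability as
\[
\He:=\{f_n\text{ has no zero in }y^{-1}\Db\}=\{f_n(z/y)/G_0\in\Se\}.
\]
The vector $(G_k/G_0)_{1\le k\le n}$ has density $n!\,\pi^{-n}(1+|w|^2)^{-N}$. It is independent of the Gamma variable $\Gamma:=\sum_{k=0}^n|G_k|^2$. Hence
\begin{equation}\label{E:Z}
\Pp(\rho_n\le y)=y^{n(n+1)}Z(y),\qquad Z(y):=\frac{n!}{\pi^n}\int_\Se h^{-N}\,da .
\end{equation}
Given $\He$, the polynomial $P:=f_n(z/y)/G_0$ has the law $\mu_y\propto h^{-N}da$ on $\Se$. It is independent of $\Gamma$, and $|G_0|^2=\Gamma/h$. The law $\mu_y$ is invariant under the rotations $P(z)\mapsto P(e^{i\theta}z)$.

Under the uniform law $\mu_0$, the $z_j$ are the eigenvalues of a truncated Haar unitary matrix \cite{ZS}. This suggests the form of Theorem \ref{T:Main}. If the $\sqrt k\,g_k$ were independent standard Gaussians, as they are asymptotically for unitary matrices \cite{DS}, and if $\log h$ were equal to $\sum y^{2k}|g_k|^2$, then $Z(y)$ would be the product in the theorem.

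The function $Z$ is decreasing, and for an absolute constant $C$,
\begin{equation}\label{E:Zlow}
Z(y)\ge Z(1)=\Pp(\rho_n\le1)\ge e^{-CN}\qquad(y\le1).
\end{equation}
To see this, consider the real and imaginary parts of $f_n-G_0$ at the $8N$-th roots of unity. By \v Sid\'ak's inequality \cite{Si}, they all lie in $[-\sqrt N,\sqrt N]$ with probability at least $2^{-16N}$. In that case $\sup_{\Db}|f_n-G_0|<3\sqrt N$. Independently, $|G_0|\ge3\sqrt N$ with probability $e^{-9N}$.

\subsection{Consequences of pseudoconvexity}
Call an open set $\Omega\subset\Cc^d$ \emph{admissible} if it is pseudoconvex, contains $0$, and is stable under the maps $w\mapsto(t^{k_1}w_1,\dots,t^{k_d}w_d)$, $|t|\le1$, for some integers $k_j\ge1$. Averaging over $t\in\Uu$ shows that an integrable holomorphic function $\varphi$ has mean $\varphi(0)$ under the Gaussian law conditioned on $\Omega$.

Products of admissible sets are admissible. For $c_k\in\Cc$ and $|c|>\eta\ge0$, the set
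\[
\Big\{w:\Big|c+\sum_{k=1}^dc_kw_kz^k\Big|>\eta\ \text{ for all }z\in\Db\Big\}
\]
is admissible, because it is open and is an intersection of affine preimages of planar domains.

\begin{lemma}\label{L:Horm}
Let $G$ be a standard complex Gaussian vector conditioned on an admissible set. Then $\|\sum c_jG_j\|_p\lesssim(\sum|c_j|^2)^{1/2}$, with a constant depending only on $p$.
\end{lemma}

\begin{proof}
On a pseudoconvex open set, a $\bar\partial$-closed $(0,1)$-form $\alpha$ can be written $\bar\partial v$ with $\Ee|v|^2\le2\Ee|\alpha|^2$, for the Gaussian weight \cite[Lemma 4.4.1]{Ho}. Let $\ell(w):=\sum c_jw_j$ and let $p\ge1$ be an integer. By the mean value property above, $\bar\ell^{\,p}$ is orthogonal to all square integrable holomorphic functions. It is thus the solution of least norm of $\bar\partial v=\bar\partial(\bar\ell^{\,p})$. This gives $\Ee|\ell|^{2p}\le2p^2\sum|c_j|^2\;\Ee|\ell|^{2p-2}$, and we conclude by induction.
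\end{proof}

\begin{lemma}\label{L:Bern}
The function $\log\Pp(\rho_n\le y)$ is concave in $\log y$. For fixed $y$ and $G_0$, the probability $\Pp(\He\,|\,G_0)$ is nonincreasing in $n$.
\end{lemma}

\begin{proof}
The set of $(s,t,w,G_1,\dots,G_n)$ such that
\[
e^s+\sum_{k=1}^{n-1}G_k(e^tz)^k+wG_n(e^tz)^n\ne0\quad\text{for all }z\in\Db
\]
is pseudoconvex, and its fibres over $(s,t,w)$ are admissible. If $M(s,t,w)$ is the Gaussian measure of a fibre, the Bergman kernel of this fibre for the Gaussian weight equals $1/M$ at $(0,0)$. Berndtsson's theorem \cite[Theorem 1.1]{Be06} states that the logarithm of the fibrewise kernel on the diagonal is plurisubharmonic. So $-\log M$ is plurisubharmonic.

As it depends only on $\Re s$, $\Re t$ and $|w|$, it is convex in $(s,t)$ and nondecreasing in $|w|$. Comparing $w=0$ and $w=1$ gives the second claim. The first follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pr}, since $\Pp(\rho_n\le e^{-t})=\int_\Rr M(s,t,1)\,2e^{2s-e^{2s}}ds$.
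\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{L:Lin}
Let $x_0\ge0$ and $0<y\le e^{x_0/n}$. Under $\mu_y$, with constants depending only on $p$ and $x_0$,
\[
\|h\|_p\lesssim1,\qquad\|P-1\|_{p,s}\lesssim\Big(\frac1N\sum_{k=1}^n(s/y)^{2k}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $Z(y)\ge e^{-2x_0N}Z(1)$, so \eqref{E:Zlow} gives $\mu_y(h>t)\le t^{-N}/Z(y)\le(C/t)^N$. This bounds $\|h\|_p$ when $N\ge2p$. For smaller $N$, use $h\le e^{2x_0}4^n$.

Next, $G_0(P(s)-1)=\sum_{k=1}^n(s/y)^kG_k$, and Lemma \ref{L:Horm} applies to this sum given $G_0$ and $\He$. Its modulus is $\sqrt\Gamma\,|P(s)-1|/\sqrt h$, where $\Gamma$ is independent of $P$ and $\|\sqrt\Gamma\|_p\ge\sqrt N$. Hence $(P(s)-1)/\sqrt h$ satisfies the stated bound for every $p$. H\"older's inequality removes $\sqrt h$.
\end{proof}

The next lemma passes from $P$ to $\log P$.

\begin{lemma}\label{L:Harn}
Let $P$ be a random element of $\Se$ with a rotation invariant law, and let $b>0$, $M\ge1$. Suppose that for all $p$,
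\[
\|\log^+|P|\|_p\lesssim M,\qquad\|P-1\|_{p,e^{-tb}}\lesssim t^{-1/2}\quad(t\ge2).
\]
Then $\|g\|_{p,e^{-\tau b}}\lesssim M/\tau$ for all $p$ and all $\tau\in(0,2]$.
\end{lemma}

\begin{proof}
Write $\log|P|=Y^+-Y^-$, where $Y^\pm$ is the Poisson integral of $\log^\pm|P|$. Then $\|Y^+\|_{p,s}\lesssim M$ for $s\le1$.

Let $t\ge2$. If $Y^->Mt$ at the point $e^{-tb}$, then $Y^+>Mt/2$ or $|P-1|>1/2$ at this point. This has probability $\lesssim t^{-p}$ for every $p$. By Harnack's inequality,
\[
Y^-(e^{-\tau b})\le\frac{\tanh(tb/2)}{\tanh(\tau b/2)}\,Y^-(e^{-tb})\le\frac t\tau\,Y^-(e^{-tb}).
\]
Thus $\Pp(Y^-(e^{-\tau b})>Mt^2/\tau)\lesssim t^{-p}$ for every $p$, and $\|\log|P|\|_{p,e^{-\tau b}}\lesssim M/\tau$. Riesz's theorem gives the same bound for $g$.
\end{proof}

\section{Precise large deviations}\label{S:Precise}

In this section $y=e^{-\delta}$, and expectations are taken under $\mu_y$. Until the last step we assume that $1/N\le\delta\le\delta_0:=\log(eN)$. We set
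\[
L:=\log(eN\delta),\qquad K:=L/\delta,\qquad\eps:=K/N,\qquad R:=e^{1/(2K)}.
\]
Then
\[
1\le K\le N,\qquad 1/\delta\le K,\qquad Ny^K=\frac1{e\delta},\qquad\eps^{-1}\le N\delta\lesssim\eps^{-2}.
\]
One may think of $K$ as the number of coefficients $g_k$ affected by the weight $h^{-N}$.

\subsection{The logarithm of the polynomial}
For $z\in\Uu$, define
\[
u(z):=\log|P(yz)|^2,\qquad\nu:=e^u/h,\qquad v:=\nu-1-u .
\]
Note that $\int u=0$, $\int\nu=1$, and $\hat u(k)=y^kg_k$ for $k\ge1$.

\begin{lemma}\label{L:u}
One has $\|u\|_p\lesssim\sqrt\eps$ and $\|v\|_p\lesssim\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:Lin}, $\|P-1\|_{p,ye^{-t}}\lesssim\min(1,(Nt)^{-1/2})$ for $t\ge0$. By \eqref{E:ReDg}, $|P(z)|\le e^{n\delta/2}|P(yz)|$ on $\Uu$. So Lemma \ref{L:Harn} applies with $b=\delta$ and $M=N\delta$, and yields $\|g\|_{p,\sqrt y}\lesssim N\delta$.

At $s:=ye^{-1/K}$ we have $\|P-1\|_{p,s}\lesssim\sqrt\eps$ for all $p$. Hence the event $|P(s)-1|>1/2$ has probability $\lesssim\eps^{5p}$. Outside this event, $|\log|P(s)||\le2|P(s)-1|$. Therefore
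\[
\|\log|P|\|_{p,s}\lesssim\sqrt\eps+N\delta\,\eps^{5/2}\lesssim\sqrt\eps,
\]
and $\|g\|_{p,s}\lesssim\sqrt\eps$ by Riesz's theorem. Hardy's convexity theorem with $\theta:=2/(2+L)$ now gives
\[
\|g\|_{p,y}\le\|g\|_{p,s}^{1-\theta}\|g\|_{p,\sqrt y}^{\theta}\lesssim\sqrt\eps\,(N\delta)^{3\theta/2}\le e^3\sqrt\eps .
\]

Finally, $\|e^u\|_p\lesssim1$ and $|e^u-1-u|\le u^2(1+e^u)$. So $e^u-1-u$ and its mean $h-1$ have norms $\lesssim\eps$. As $h\ge1$, the same is true of $v=(e^u-1-u)-e^u(h-1)/h$.
\end{proof}

Define the polynomial $\omega(z):=N[\nu]_{>0}(yz)$, whose coefficients are $\omega_k=Ny^k\hat\nu(k)$ for $k\ge1$. Since $Ry\le1$, Lemma \ref{L:u} gives
\begin{equation}\label{E:omega}
\|\omega\|_{p,R}\lesssim N\sqrt\eps .
\end{equation}
Differentiating \eqref{E:Z}, we obtain
\begin{equation}\label{E:dZ}
\frac{d}{d\delta}\log Z(e^{-\delta})=2N\,\Ee\int\nu(z)\,Dg(yz)=2\,\Ee\scal{Dg}{\omega}.
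\end{equation}

\subsection{Loop equations}
Set
\[
Q(z):=z^N\overline{P(1/\bar z)}=z\prod_{j=1}^n(z-\bar z_j),\qquad B:=Q/P .
\]
The function $B$ is a Blaschke product of degree $N$. In the Hardy space $H^2$, the orthogonal projection on $BH^2$ is $\Pip\varphi=B[\bar B\varphi]_{\ge0}$. The range of $\Pi:=I-\Pip$ is $\Pe_n/P$, and it contains $Dg=zP'/P$.

Let $A$ be a deterministic function, holomorphic near $\Db$, with $A(0)=0$. Then $P\,\Pi A$ is the remainder of $AP$ modulo $Q$. It is an element of $\Pe_n$ that vanishes at $0$, so we may define the vector field
\[
V_A:=\sum_{j=1}^n(P\,\Pi A)_j\,\frac{\partial}{\partial a_j}.
\]
It annihilates antiholomorphic functions of $a$, such as $Q$ and $\bar g$. Moreover,
\begin{equation}\label{E:VA}
V_A\,g=\Pi A,\qquad V_A(N\log h)=\scal{\Pi A}{\omega}=\scal{A}{\Pi\omega}.
\end{equation}
We write $V_k$ when $A=z^k$, and we put $\xi:=Dg+\Pi\omega$.

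\begin{lemma}\label{L:IBP}
If $F\in C^1(\Se)$, and $F$ and $V_AF$ are bounded, then $\Ee[V_AF]=\Ee[F\scal A\xi]$. In particular, $\Ee[F\bar\xi_k]=\Ee[V_kF]$.
\end{lemma}

\begin{proof}
Since $Q$ is antiholomorphic in $a$, the divergence of $V_A$ is the trace of the linear map $T\mapsto AT\bmod Q$ on $\{T\in\Pe_n:T(0)=0\}$. This trace is $\sum_jA(\bar z_j)=-\scal A{Dg}$. With \eqref{E:VA}, this proves the identity when $F$ has compact support.

For general $F$, consider
\begin{equation}\label{E:Res}
\mathcal R:=\prod_{i,j=1}^n(1-z_i\bar z_j)=\exp\Big(-\sum_{k\ge1}k|g_k|^2\Big).
\end{equation}
This function is positive on $\Se$ and tends to $0$ at the boundary. Also
\[
V_A\log\mathcal R=-\scal{\Pi A}{Dg}=-\scal A{Dg}
\]
is bounded, by \eqref{E:ReDg}. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. As $t\to0$, the function $V_A\chi(\mathcal R/t)$ stays bounded and tends to $0$ pointwise. Apply the identity to $F\chi(\mathcal R/t)$ and use dominated convergence.
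\end{proof}

We now show that $\Pip$ is small on frequencies of order $K$.

\begin{lemma}\label{L:B}
One has $\|B\|_{p,1/R}\lesssim\sqrt\eps$. Consequently, for any random $\varphi$ holomorphic near $R\Db$,
\begin{equation}\label{E:Pi}
\|\Pip\varphi\|_p\lesssim\sqrt\eps\,\|\varphi\|_{2p,R},\qquad\|\Pip\varphi\|_{p,1/R}\lesssim\eps\,\|\varphi\|_{4p,R}.
\end{equation}
\end{lemma}

\begin{proof}
For $|w|>1$, take $A(z)=z/(w-z)$ and $W_w:=Q(w)V_A$. Computing the remainder modulo $Q$, we find
\[
W_wP(z)=\frac{zP(z)Q(w)-wP(w)Q(z)}{w-z}.
\]
The divergence of $W_w$ is $wQ'(w)-NQ(w)$. For $F$ smooth near $\overline\Se$, Lemma \ref{L:IBP} applied to $Q(w)F$ gives
\[
\Ee[W_wF]=\Ee\big[F\,\big(NQ(w)-wQ'(w)+\scal{W_wP/P}{\omega}\big)\big].
\]
Both sides are polynomials in $w$, so this holds for all $w\in\Cc$.

Take $w=\zeta$ with $|\zeta|=1/R$. In the following identities, $P$, $Q$, $B$ and their derivatives are evaluated at $\zeta$, except inside the scalar product:
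\begin{align*}
W_\zeta P&=P^2(DB-B),& W_\zeta\bar B&=P\,\frac{|\zeta|^2-|B|^2}{1-|\zeta|^2},\\
NQ-\zeta Q'&=P(NB-DB-B\,Dg),&\scal{W_\zeta P/P}{\omega}&=P\,[B\bar\omega]_{>0}(\zeta).
\end{align*}
The second one uses $\overline{B(\zeta)}=P(1/\bar\zeta)/Q(1/\bar\zeta)$. The last one uses
\[
\frac{zB(\zeta)-\zeta B(z)}{\zeta-z}=\sum_{m>k\ge1}B_m\zeta^{m-k}z^k .
\]
Let $p\ge1$ be an integer, and choose $F=\bar B^pQ^{p-1}P^{-p}$, evaluated at $\zeta$. We get
\begin{multline*}
\Ee\big[(N-Dg)|B|^{2p}+(p-1)|B|^{2p-2}\bar B\,DB\big]\\
=\Ee\Big[|B|^{2p-2}\Big(p\,\frac{|\zeta|^2(1-|B|^2)}{1-|\zeta|^2}-\bar B\,[B\bar\omega]_{>0}(\zeta)\Big)\Big].
\end{multline*}

Take real parts and average over $|\zeta|=1/R$. The second term on the left becomes a nonnegative multiple of the radial derivative of $\|B\|_{2p,s}^{2p}$, so it is nonnegative. We also have $\Re(N-Dg)\ge N/2$, $|\zeta|^2/(1-|\zeta|^2)\le K$, and $|B|=1$ on $\Uu$. Hence $\beta:=\|B\|_{2p,1/R}$ satisfies
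\[
\tfrac N2\beta^{2p}\le pK\beta^{2p-2}+C_p\,\beta^{2p-1}\|\omega\|_{2p}.
\]
By \eqref{E:omega}, $\beta\lesssim\sqrt\eps$.

For \eqref{E:Pi}, a comparison of coefficients shows that $[\bar B\varphi]_{\ge0}(Rz)=[\,\overline{B(z/R)}\,\varphi(Rz)]_{\ge0}$ on $\Uu$. So $\|[\bar B\varphi]_{\ge0}\|_p\lesssim\sqrt\eps\,\|\varphi\|_{2p,R}$ by the inequalities of Riesz and H\"older. It remains to multiply by $B$, on $\Uu$ or on $R^{-1}\Uu$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Main}}
For $k\ge1$, define
\[
s_k:=\frac{Ny^{2k}}{k+Ny^{2k}},\qquad m_k:=ks_ky^{-k}=(1-s_k)Ny^k .
\]
Let $S$ be the multiplier $(s_k)$, acting on functions that vanish at $0$. We claim that
\begin{equation}\label{E:mult}
s_kR^{2k}\lesssim e^{-k/2K},\qquad ks_kR^{2k}\lesssim Ke^{-k/2K},\qquad m_kR^k\lesssim\sqrt{KN}\,e^{-k/2K}.
\end{equation}
For $k\le K$, this follows from $s_k\le1$ and $m_k\le\sqrt{kN}$. For $k>K$, it follows from
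\[
ks_kR^{2k}\le m_kR^k\le N(yR)^k\le Ke^{-(k-K)/2K}.
\]
The reciprocals of $s_kR^{2k}$ and of $m_kR^k$ are convex in $k$. By Riesz's theorem, $\|S\varphi\|_{p,R}\lesssim\|\varphi\|_{p,1/R}$, and the multiplier $(m_kR^k)$ has norm $\lesssim\sqrt{KN}$.

Introduce the functions
\[
\sigma:=SDg=\sum_{k\ge1}m_k\hat u(k)z^k,\qquad r:=\sum_{k\ge1}m_k\hat v(k)z^k,\qquad\chi_k:=\Pip z^k,\qquad\phi_k:=\Pi z^k .
\]
Lemma \ref{L:u}, \eqref{E:omega} and \eqref{E:Pi} give
\begin{equation}\label{E:sizes}
\begin{gathered}
\|\sigma\|_{p,R}\lesssim K,\qquad\|\chi_k\|_p\lesssim\sqrt\eps\,R^k,\qquad\|\chi_k\|_{p,1/R}\lesssim\eps R^k,\\
\|r\|_{p,R}+\|\Pip\sigma\|_p+\|\Pip\omega\|_{p,1/R}+\|S\Pip\omega\|_{p,R}\lesssim K\sqrt\eps .
\end{gathered}
\end{equation}
We shall combine these bounds with $|\Ee\scal\varphi{\varphi'}|\le\|\varphi\|_{2,R}\|\varphi'\|_{2,1/R}$.

By construction, $(I-S)\omega=\sigma+r$. Since $\xi=Dg+\omega-\Pip\omega$, it follows that
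\begin{equation}\label{E:dec}
\omega=S\xi+r+S\Pip\omega,\qquad Dg=(I-S)\xi-r+(I-S)\Pip\omega .
\end{equation}
The first identity gives
\begin{equation}\label{E:three}
\Ee\scal{Dg}\omega=\Ee\scal\sigma\xi+\Ee\scal{\Pip\sigma}\omega+\Ee\scal{Dg}r .
\end{equation}
We apply Lemma \ref{L:IBP} coefficient by coefficient, in the form $\Ee\scal\varphi\xi=\sum_k\Ee[V_k\varphi_k]$. For fixed $n$ and $y$, the coefficients $\varphi_k$ used below decay geometrically, uniformly on $\Se$, and each $V_k\varphi_k$ is bounded. So this is legitimate.

\medskip\noindent\textbf{Main contribution.}
We have $V_k\sigma_k=ks_k\scal{\phi_k}{z^k}=ks_k(1-\|\chi_k\|_{L^2}^2)$. By \eqref{E:mult} and \eqref{E:sizes},
\[
\Ee\scal\sigma\xi=\sum_{k\ge1}ks_k+O(K^2\eps).
\]

\medskip\noindent\textbf{First remainder.}
By \eqref{E:dec} and \eqref{E:sizes},
\[
\Ee\scal{\Pip\sigma}\omega=\Ee\scal{S\Pip\sigma}\xi+O(K^2\eps).
\]
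On $\Uu$ one has $V_kB=-\phi_kB$ and $V_k\bar B=\phi_k\bar B$. Since $\phi_k\Pip\sigma\in BH^2$,
\[
V_k\Pip\sigma=-\phi_k\Pip\sigma+\Pip(\phi_k\sigma)+\Pip SD\phi_k=\Pip(\phi_k\Pi\sigma+SD\phi_k).
\]
Writing $\phi_k=z^k-\chi_k$, we obtain
\[
\Ee\scal{S\Pip\sigma}\xi=\sum_{k\ge1}s_k\,\Ee\scal{z^k\sigma-z^k\Pip\sigma-\chi_k\Pi\sigma+SD\phi_k}{\chi_k}.
\]
The four expectations are bounded respectively by
\[
R^k\|\sigma\|_{2,R}\|\chi_k\|_{2,1/R},\quad\|\Pip\sigma\|_2\|\chi_k\|_2,\quad\|\sigma\|_2\|\chi_k\|_4^2,\quad\|SD\phi_k\|_{2,R}\|\chi_k\|_{2,1/R}.
\]
As $\|\phi_k\|_{L^2}\le1$, \eqref{E:mult} gives $\|SD\phi_k\|_{2,R}\lesssim K$. So each of the four is $\lesssim K\eps R^{2k}$, and the sum over $k$ is $O(K^2\eps)$.

\medskip\noindent\textbf{Second remainder.}
By the second identity in \eqref{E:dec} and by \eqref{E:sizes},
\[
\Ee\scal r{Dg}=\sum_{k\ge1}(1-s_k)\,\Ee[V_kr_k]+O(K^2\eps).
\]
From \eqref{E:VA}, $V_kv=(\nu-1)\phi_k(yz)-\nu\,\overline{(\Pi\omega)_k}/N$. Using $\int(\nu-1)=0$ and $m_k\hat\nu(k)=\sigma_k+r_k$, we get
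\[
V_kr_k=-m_k\int(\nu-1)\chi_k(yz)\bar z^k-\frac1N(\sigma_k+r_k)\overline{(\Pi\omega)_k}.
\]
Since $y\le1/R$, the first term contributes at most a constant times
\[
\eps^{3/2}\sum_km_kR^k\lesssim\eps^{3/2}K\sqrt{KN}=K^2\eps .
\]
The second term contributes
\[
-\frac1N\,\Ee\scal{\sigma+r}{\sigma+r-(I-S)\Pip\omega}=O(K^2/N)=O(K^2\eps).
\]

\medskip\noindent\textbf{Integration.}
Let $E(\delta):=\log Z(y)+\sum_{k\ge1}\log(1+Ny^{2k}/k)$. By \eqref{E:dZ}, \eqref{E:three} and the three estimates above,
\[
E'(\delta)=2\,\Ee\scal{Dg}\omega-2\sum_{k\ge1}ks_k=O\Big(\frac{\log^3(eN\delta)}{N\delta^3}\Big)\qquad(1/N\le\delta\le\delta_0).
\]
For $\delta\ge\delta_0$, Jensen's inequality and Lemma \ref{L:Vol} give
\[
0\le-\log Z(y)\le N\int(h-1)\,d\mu_0\le2Ny^2 .
\]
The sum in the definition of $E$ also lies in $[0,2Ny^2]$. As $\delta e^{-\delta}$ decreases for $\delta\ge1$, we get
\[
|E(\delta)|\le2Ne^{-2\delta}\le\frac{\delta_0^2}{N\delta^2}\le\frac{L^3}{N\delta^2}\qquad(\delta\ge\delta_0).
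\]
For $\delta<\delta_0$, integrate $E'$ from $\delta$ to $\delta_0$:
\[
|E(\delta)|\lesssim\frac1N+\frac1{N\delta^2}\int_1^\infty(L+\log t)^3\frac{dt}{t^3}\lesssim\frac{L^3}{N\delta^2}.
\]
In view of \eqref{E:Z}, the theorem is proved.\qed

\section{Transition deviations}\label{S:Trans}

Fix $x\in\Rr$ and set $F_n(z):=n^{-1/2}f_n(e^{x/n}z)$. Define
\[
q_n(x,\eta):=\Pp(|F_n|>\eta\text{ on }\Db),\qquad q_n(x):=q_n(x,0)=\Pp(\rho_n\le e^{-x/n}).
\]
By \eqref{E:Z}, the function $e^{Nx}q_n(x)$ is nondecreasing, while $q_n$ is nonincreasing. With \eqref{E:Zlow}, this shows that $\psi_n(x):=-\frac1n\log q_n(x)$ is bounded in $n$.

The law $\gamma_n$ of $F_n$ on $\Pe_n$ has density proportional to $\exp(-n\sum_ke^{-2kx/n}|F_k|^2)$. On the ball $\|F\|_{L^2}\le M$, the logarithm of this density is Lipschitz, with constant $2e^{2|x|}Mn$.

Given $F\in\Pe_n$ with $F(0)\ne0$, and $\eta>0$, the Fej\'er--Riesz theorem provides a unique $F^\eta\in\Pe_n$ without zeros in $\Db$ such that
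\[
|F^\eta|^2=|F|^2+\eta^2\ \text{ on }\Uu,\qquad F^\eta(0)/F(0)>0 .
\]
By the minimum principle, $|F^\eta|\ge\eta$ on $\Db$, and the inequality is strict if $F$ has no zero on $\Uu$.

\subsection{Creating a margin}

\begin{lemma}\label{L:Margin}
For every $\alpha>0$ there is $\eta>0$ such that $q_n(x,\eta)\ge\frac12e^{-\alpha n}q_n(x)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\tau:=\min(1,\alpha/4)$, and condition on $\He$ with $y=e^{-(x+\tau)/n}$. This event has probability $q_n(x+\tau)\ge e^{-2\tau n}q_n(x)$. On it,
\[
F_n(z)=n^{-1/2}G_0\,P(e^{-\tau/n}z),\qquad P\sim\mu_y .
\]
By Lemma \ref{L:Lin}, the hypotheses of Lemma \ref{L:Harn} hold with $b=1/n$ and $M=1$. So $\|g\|_{4,e^{-\tau/2n}}$ is bounded in $n$. By Parseval's identity, so is $n^{-1}\|Dg\|_{2,e^{-\tau/n}}$. The variables $|G_0|^2/n=\Gamma/(nh)$ are tight in $(0,\infty)$.

Write $U:=\log|F|$ on $\Uu$, and $U'$ for its angular derivative. We have shown that there are a constant $M_1=M_1(x,\tau)$ and a set $\mathcal A$ of polynomials without zeros in $\Db$ such that $\gamma_n(\mathcal A)\ge\frac12e^{-2\tau n}q_n(x)$ and
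\[
\|F\|_{L^4}+\|U\|_{L^4}+n^{-1}\|U'\|_{L^2}\le M_1\qquad(F\in\mathcal A).
\]
Below, $o(1)$ refers to $\eta\to0$ and is uniform in $n$ and in $F\in\mathcal A$.

Let $U_\eta:=\log|F^\eta|$. Then $|U_\eta'|\le|U'|$. Moreover, $0\le U_\eta-U\le\eta$ where $|F|\ge\sqrt\eta$, and $0\le U_\eta-U\le|U|+1$ elsewhere. The bound on $\|U\|_{L^4}$ thus gives $\|U_\eta-U\|_{L^2}=o(1)$.

The function $F/F^\eta$ is bounded by $1$, and its value at $0$ is $\exp(-\int(U_\eta-U))$. Hence $\|1-F/F^\eta\|_{L^2}^2\le2\int(U_\eta-U)$, and
\[
\|F^\eta-F\|_{L^2}\le\|F^\eta\|_{L^4}\|1-F/F^\eta\|_{L^4}=o(1).
\]

In the coordinates of Lemma \ref{L:Jac}, the map $F\mapsto F^\eta$ is a translation. It is therefore injective. By that lemma and the Cauchy--Schwarz inequality, the logarithm of its Jacobian is at most
\[
\big(2n+2\|U'+U_\eta'\|_{L^2}\big)\,\|U_\eta-U\|_{L^2}=o(1)\,n
\]
in absolute value. The density of $\gamma_n$ also changes by a factor $e^{o(1)n}$. So $q_n(x,\eta)\ge e^{-o(1)n}\gamma_n(\mathcal A)$, and it suffices to take $\eta$ small.
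\end{proof}

\subsection{Existence of the limit}
Let $\Psi:=\liminf\psi_n(x)$. We prove that $\limsup\psi_n(x)\le\Psi$. In this subsection, constants $C$ depend only on $x$. The parameters are chosen in the order $\alpha,\eta,\beta,m,n$.

\medskip\noindent\textbf{Choice of a block.}
Let $\alpha\in(0,1)$, and let $\eta$ be given by Lemma \ref{L:Margin}. For infinitely many $m$ we have $q_m(x,\eta)\ge e^{-m(\Psi+2\alpha)}$. Set
\[
w_m(c):=\Pp(|F_m|>\eta\text{ on }\Db\mid F_m(0)=c).
\]
Then $q_m(x,\eta)=\int_0^\infty me^{-mt}w_m(\sqrt t)\,dt$, and the range $t>\Psi+3$ contributes a fraction at most $e^{-m}$ of this integral. Hence there are arbitrarily large $m$, each with a number $c\in(\eta,\sqrt{\Psi+3}\,]$, such that
\begin{equation}\label{E:block}
e^{-mc^2}w_m(c)\ge e^{-m(\Psi+3\alpha)}.
\end{equation}

\medskip\noindent\textbf{Gluing.}
For $n\ge m$, write $G_k=n^{-1/2}\sum_{j=0}^{n-1}X_je^{-2i\pi jk/n}$ for $1\le k\le n$. The $X_j$ are again independent standard Gaussians. Let $F$ be $F_n$ with its constant term replaced by $c$, and parametrise $\Uu$ by $e^{2i\pi t/n}$, $t\in[0,n)$. Then
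\[
F=c+\sum_{j=0}^{n-1}X_j\,\kappa_n(t-j),\qquad\kappa_n(t):=\frac1n\sum_{k=1}^ne^{k(x+2i\pi t)/n}.
\]
The kernels $\kappa_n$ converge locally uniformly, and $|\kappa_n(t)|\le C/(1+\operatorname{dist}(t,n\Zz))$.

Let $J:=\lfloor n/m\rfloor$. On each block $I=[lm,(l+1)m)$, $0\le l<J$, define
\[
\Phi(t):=c+\sum_{j\in I\cap\Zz}X_j\,\kappa_m(t-j),
\]
and put $\Phi:=c$ on $[Jm,n)$. On the $J$ blocks, $\Phi$ consists of the boundary values of independent copies of $F_m$ with constant term $c$.

Let $\mathcal E$ be the event that all these copies have modulus $>\eta$ on $\Db$. Its probability is $w_m(c)^J\ge w_m(c)^{n/m}$. On $\mathcal E$,
\begin{equation}\label{E:Phi}
|\Phi|>\eta,\qquad\int\log|\Phi|=\log c .
\end{equation}
After a unitary change of variables, $\mathcal E$ is a product of admissible sets. So Lemma \ref{L:Horm} applies given $\mathcal E$, and yields $\Ee[\|F\|_{L^6}^6\,|\,\mathcal E]\le C$.

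At each $t$, the difference $F-\Phi$ is a linear form in $X$ of norm at most $C$. If $t$ lies in a block, at distance at least $T$ from its ends, the squared norm is at most $C/T+o(1)$ as $m,n\to\infty$. Indeed, the terms with $|t-j|\le T$ tend to $0$ by convergence of the kernels, and the others are controlled by their decay. By Lemma \ref{L:Horm} again,
\begin{equation}\label{E:close}
\Ee\big[\|F-\Phi\|_{L^2}^2\,\big|\,\mathcal E\big]\to0\qquad\text{as }m\to\infty\text{ and }n/m\to\infty .
\end{equation}

\medskip\noindent\textbf{Approximation by a zero-free polynomial.}
Let $\beta\in(0,1)$. The function
\[
\Lambda(w):=\log(|w|^2+\beta^2)-\frac{\beta^2}{|w|^2+\beta^2}
\]
is $2/\beta$-Lipschitz, and $\Lambda(w)\le\log|w|^2+\beta^4/|w|^4$. Using \eqref{E:Phi} and $t\ge1+\log t$, we get on $\mathcal E$
\begin{align*}
\|1-F/F^\beta\|_{L^2}^2&=1-\frac{2c}{F^\beta(0)}+\int\frac{|F|^2}{|F|^2+\beta^2}\\
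&\le\int\big(\Lambda(F)-\log|\Phi|^2\big)\le\frac{\beta^4}{\eta^4}+\frac2\beta\|F-\Phi\|_{L^2}.
\end{align*}
Choose $m$ large and satisfying \eqref{E:block}. By \eqref{E:close}, for all large $n$, with probability at least $1/2$ given $\mathcal E$, the right-hand side is at most $2\beta^4/\eta^4$ and $\|F\|_{L^6}\le C$. As $|1-F/F^\beta|\le2$, we then have
\[
\|F^\beta-F\|_{L^2}\le\|F^\beta\|_{L^6}\|1-F/F^\beta\|_{L^3}\le\theta\beta,\qquad\theta:=C\beta^{1/3}\eta^{-4/3}.
\]
Note that $\theta\to0$ as $\beta\to0$: the distance to $F^\beta$ is much smaller than the margin $\beta$. We take $\beta$ small enough that $\theta<1/2$.

Let $\mathcal A$ be the set of $F\in\Pe_n$ with $\|F\|_{L^2}\le C$ that lie within $L^2$ distance $2\theta\beta$ of some element of $\Pe_n$ of modulus $\ge\beta$ on $\Db$. Independently of $\mathcal E$, one has $|F_n(0)-c|\le\theta\beta$ with probability at least $n(\theta\beta)^2e^{-n(c+\theta\beta)^2}$. With \eqref{E:block}, this gives
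\[
\liminf_{n\to\infty}\frac1n\log\gamma_n(\mathcal A)\ge-\Psi-3\alpha-C\theta\beta .
\]

\medskip\noindent\textbf{Removing the error.}
Let $(T_i)$ be the polynomials given by Lemma \ref{L:Cover} for the radius $2\theta$. For each $F\in\mathcal A$ there is an $i$ such that $F+\beta T_i$ is at uniform distance $<\beta$ from a polynomial of modulus $\ge\beta$ on $\Db$. So $F+\beta T_i$ has no zero in $\Db$.

One index $i$ works for a proportion at least $e^{-NH(2\theta)}$ of the measure of $\mathcal A$. On $\mathcal A$, translation by $\beta T_i$ changes the density of $\gamma_n$ by a factor at most $e^{C\theta\beta n}$. Therefore
\[
\limsup_{n\to\infty}\psi_n(x)\le\Psi+3\alpha+C\theta\beta+H(2\theta).
\]
Letting $\beta\to0$ and then $\alpha\to0$ shows that $\psi(x)$ exists.

\subsection{Properties of the limit}
Convexity follows from Lemma \ref{L:Bern}. For \eqref{E:psiplus}, apply Theorem \ref{T:Main} with $\delta=x/n$ and $x\ge2$. The sum $\frac1n\sum_k\log(1+Ne^{-2kx/n}/k)$ converges to the stated integral, and the error term divided by $n$ is $O(x^{-2}\log^3x)$.

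We turn to \eqref{E:psiminus}. Let $x=-a$ with $a\ge1$, and let $n\ge a$, $b:=a/n$, $y:=e^b$. By Lemma \ref{L:Bern} and Theorem \ref{T:PV},
\[
q_n(-a)\ge\prod_{k\ge1}(1-e^{-2kb})\ge e^{-\pi^2/(12b)}\ge e^{-1/b}.
\]
Thus $\psi(-a)\le\pi^2/(12a)$.

For the reverse bound, we first locate $G_0$ on the event $\He$. One has $\Pp(|G_0|^2>2/b)=e^{-2/b}$. Next, use Lemma \ref{L:Bern} to lower the degree to $d:=\lceil1/b\rceil\le n$, and bound the Gaussian density by its maximum. By Lemma \ref{L:Vol},
\[
\Pp(\He\,|\,G_0)\le\frac{|G_0|^{2d}e^{bd(d+1)}}{d!}\le\big(e^4b|G_0|^2\big)^d,
\]
which is at most $e^{-2/b}$ if $b|G_0|^2\le e^{-6}$. Hence, for large $n$, the event $\He':=\He\cap\{e^{-6}\le b|G_0|^2\le2\}$ has probability at least $q_n(-a)/2$.

Condition on $\He'$ and on $G_0$. Lemma \ref{L:Horm} gives $\|P-1\|_{p,e^{-tb}}\lesssim(1+t)^{-1/2}$ for $t\ge0$. Lemma \ref{L:Harn} then gives $\|g\|_{2,e^{-\tau b}}\lesssim1/\tau$ for $\tau\in(0,1)$. The constants do not depend on $a$ or $n$.

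Let $s:=e^{-(1+\tau)b}$, and define
\[
\mathcal J:=\sum_{f_\infty(\zeta)=0}\log^+\frac s{|\zeta|}=\int\log\Big|\frac{f_\infty(sz)}{G_0}\Big| ,
\]
the equality being Jensen's formula. The tail $(f_\infty-f_n)(sz)/G_0$ is centred, with conditional variance at most $Ce^{-2a}$. By concavity of the logarithm, and since $\int\log|P(e^{-\tau b}z)|=0$,
\[
\Ee[\mathcal J\,|\,\He']\le\frac12\,\Ee\Big[\int\log\big(1+Ce^{-2a}|P(e^{-\tau b}z)|^{-2}\big)\,\Big|\,\He'\Big]\le\epsilon_a .
\]
By the bound on $g$, we may take $\epsilon_a$ independent of $n$, with $\epsilon_a\to0$ as $a\to\infty$ for fixed $\tau$. Markov's inequality gives $\Pp(\mathcal J\le2\epsilon_a)\ge q_n(-a)/4$.

On the other hand, by Theorem \ref{T:PV}, for every $\lambda>0$,
\[
\Pp(\mathcal J\le2\epsilon_a)\le e^{4\lambda\epsilon_a/b}\,\Ee e^{-2\lambda\mathcal J/b}=e^{4\lambda\epsilon_a/b}\prod_{k\ge1}\Big(1-\frac{\lambda\,e^{-2(1+\tau)kb}}{\lambda+kb}\Big).
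\]
Take logarithms, multiply by $b$, and let $n\to\infty$:
\[
-a\,\psi(-a)\le4\lambda\epsilon_a+\int_0^\infty\log\Big(1-\frac{\lambda\,e^{-2(1+\tau)t}}{\lambda+t}\Big)dt .
\]
Now let $a\to\infty$, then $\lambda\to\infty$, then $\tau\to0$. The right-hand side tends to $-\pi^2/12$, which proves \eqref{E:psiminus}.

Finally, $\psi$ is nondecreasing and is positive near $-\infty$, by \eqref{E:psiminus}. The function $\psi(x)-x$ is nonincreasing and is positive near $+\infty$, by \eqref{E:psiplus}. So $\psi(x)>\max(0,x)$ for all $x$, and Theorem \ref{T:Trans} is proved.\qed

\section{Conclusion and perspectives}

Theorem \ref{T:Main} gives an asymptotic equivalent of $\Pp(\rho_n\le y)$ when $1-y\gg n^{-1/2}\log^{3/2}n$. Closer to the circle, our results concern only its logarithm. We have not determined whether the error term of Theorem \ref{T:Main} is optimal, and we have no closed formula for $\psi$. Two questions seem natural.

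\begin{question}
What is the value of $\psi(0)$, and how does $e^{n\psi(x)}\Pp(\rho_n\le e^{-x/n})$ behave as $n\to\infty$?
\end{question}

\begin{question}
Does Theorem \ref{T:Trans} have an analogue for real Gaussian coefficients? Lemmas \ref{L:Horm} and \ref{L:Bern} rely on the complex structure and would need a replacement.
\end{question}

\section{Annex: volumes, Jacobians and coverings}

The first lemma is classical.

\begin{lemma}\label{L:Vol}
The volume of $\Se$ is $\pi^n/n!$, and $\int|a_k|^2d\mu_0=1-k/N$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
The map $(z_j)\mapsto(a_k)$ from $\Dd^n$ to $\Se$ is $n!$-to-one almost everywhere. Its real Jacobian is $|\Delta|^2$, where $\Delta$ is the Vandermonde determinant. For distinct integers $l_j\ge0$, orthogonality of monomials gives
\[
\int_{\Dd^n}|\det(z_i^{l_j})|^2\,dz=\frac{n!\,\pi^n}{\prod_j(l_j+1)} .
\]
Up to sign, $\Delta$ corresponds to the exponents $\{0,\dots,n-1\}$, and $a_k\Delta$ to $\{0,\dots,n\}\setminus\{n-k\}$.
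\end{proof}

\begin{lemma}\label{L:Jac}
On the set of $F\in\Pe_n$ without zeros in $\Db$, the argument of $F(0)$ and the trigonometric polynomial $|F|^2$ on $\Uu$ form a system of coordinates. With $U=\log|F|$, the Jacobian of $F\mapsto(\arg F(0),|F|^2)$ is
\[
c_n\exp\Big(2n\int U-2\sum_{k\in\Zz}|k|\,|\hat U(k)|^2\Big),
\]
where $c_n>0$ depends only on $n$.
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, the map is a bijection onto the pairs formed by an angle and a positive trigonometric polynomial of degree at most $n$. Write $F=e^{i\vartheta}\sqrt t\,P$ with $P\in\Se$, so that $dF=\frac12t^n\,d\vartheta\,dt\,da$. With $P^*:=\prod_j(z-\bar z_j)$, one has $z^n|F|^2=tPP^*$ on $\Uu$.

Up to a constant, the Jacobian in $(t,a)$ is obtained by treating $t$, $a_k$ and $\bar a_k$ as independent variables. The differential is $XP^*+YP$, where
\[
X=\dot tP+t\dot P\in\Pe_n,\qquad Y=t\dot P^*\in\Pe_{n-1}.
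\]
The passage to $(X,Y)$ has determinant $t^{2n}$. The Sylvester map $(X,Y)\mapsto XP^*+YP$ has determinant $\pm\prod_jP(\bar z_j)=\pm\mathcal R$. So the Jacobian is $c_nt^n\mathcal R$. We conclude with \eqref{E:Res}, using $\log t=2\int U$ and $g_k=2\hat U(k)$.
\end{proof}

The last lemma is a weak form of the standard entropy estimates for $\ell^p$ balls \cite{Sc}.

\begin{lemma}\label{L:Cover}
There is a function $H$, with $H(\theta)\to0$ as $\theta\to0$, such that the following holds for all $n$ and all $\theta\in(0,1)$. The ball $\{T\in\Pe_n:\|T\|_{L^2}\le\theta\}$ contains a family $(T_i)$ of at most $e^{NH(\theta)}$ polynomials such that every $T$ in the ball satisfies $\sup_{\Db}|T-T_i|<1$ for some $i$.
\end{lemma}

\begin{proof}
Attach to $T$ the vector $l\in\Zz^{16N}$ of the integers nearest to the real and imaginary parts of $4T$ at the $8N$-th roots of unity. By Bernstein's inequality, two polynomials with the same vector differ by at most $\sqrt2/2$ on $\Db$. By the discrete Parseval identity, $\sum l_j^2\le512N\theta^2$. The number of such vectors is at most
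\[
e^{512N\theta}\Big(\sum_{j\in\Zz}e^{-j^2/\theta}\Big)^{16N}.
\]
Choose one polynomial for each vector that occurs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BA} Y. Barhoumi-Andr\'eani, \emph{Extreme value statistics for the roots of a complex Kac polynomial}, arXiv:1706.07516.

\bibitem{Be98} B. Berndtsson, \emph{Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions}, Math. Ann. \textbf{312} (1998).

\bibitem{Be06} B. Berndtsson, \emph{Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains}, Ann. Inst. Fourier \textbf{56} (2006).

\bibitem{Bu} R. Butez, \emph{The largest root of random Kac polynomials is heavy tailed}, arXiv:1704.02761.

\bibitem{BZ} R. Butez and O. Zeitouni, \emph{Universal large deviations for Kac polynomials}, arXiv:1607.02392.

\bibitem{CGM} A. Cima, A. Gasull and V. Ma\~nosa, \emph{Stability index of linear random dynamical systems}, arXiv:1904.05725.

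\bibitem{CE} D. Cordero-Erausquin, \emph{Santal\'o's inequality on $\Cc^n$ by complex interpolation}, C. R. Math. Acad. Sci. Paris \textbf{334} (2002).

\bibitem{DS} P. Diaconis and M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. \textbf{31A} (1994).

\bibitem{Ga} A. Gasull, \emph{Some open problems in low dimensional dynamical systems}, arXiv:2012.02524.

\bibitem{Ho} L. H\"ormander, \emph{An introduction to complex analysis in several variables}, 3rd ed., North-Holland, 1990.

\bibitem{Jo} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998).

\bibitem{PV} Y. Peres and B. Vir\'ag, \emph{Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process}, Acta Math. \textbf{194} (2005).

\bibitem{Pr} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973).

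\bibitem{Sc} C. Sch\"utt, \emph{Entropy numbers of diagonal operators between symmetric Banach spaces}, J. Approx. Theory \textbf{40} (1984).

\bibitem{Si} Z. \v Sid\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc. \textbf{62} (1967).

\bibitem{ZZ} O. Zeitouni and S. Zelditch, \emph{Large deviations of empirical measures of zeros of random polynomials}, Int. Math. Res. Not. (2010).

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, \emph{Truncations of random unitary matrices}, J. Phys. A \textbf{33} (2000).

\end{thebibliography}

\end{document}
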